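\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\newcommand{\head}{\mathit{head}}
\newcommand{\body}{\mathit{body}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\Atm}{\mathit{Atm}}
\newcommand{\naf}{\mathit{not}\;}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}

\title{Colorings as intervals:\\
a short proof of the operational characterizations of answer sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
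Konczak, Linke, and Schaub characterize the answer sets of a finite normal
logic program by sequences of colorings of its rule dependency graph.
They state thirteen such characterizations, among them the strategy of the
\texttt{noMoRe} system.
We prove twelve of them by one short argument, starting from the definition
of an answer set, and show by a three-rule program that the thirteenth, the
unicoloring variant VI$^-$, is false.
In characterizations VI and VI$^+$, propagation is taken in its iterative
form, since the least closure used in the alternative definition need not
exist.
The argument reads a partial coloring as an interval of sets of rules and
shows that, after propagation, either end of the interval bounds the other.
The same bounds yield the correspondence with well-founded semantics.
\end{abstract}

\noindent\textbf{Keywords:}
answer set programming, operational semantics, rule dependency graph,
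well-founded semantics

\section{Introduction}

Choice and propagation are the two basic operations of answer set solving.
When they act on rules rather than atoms, a computation can be pictured as the
gradual coloring of a graph whose vertices are the rules of the program:
one color marks the rules that apply, the other those that do not.
Konczak, Linke, and Schaub~\cite{KLS} turned this picture into a formal
framework.
Their central result says that, for various combinations of choice and
propagation operators, the total colorings reachable from the uncolored graph
are exactly those representing answer sets.
It consists of seven theorems, labeled I, II, III$^+$, III$^-$, IV, V, and VI,
and six variants stated as corollaries~\cite[Section~5 and Table~1]{KLS}.
The original proof takes up the characterizations one after another and rests
on a long series of results about support graphs and individual operators.

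We give a single proof.
A partial coloring is viewed as an interval $[L,M]$, where $L$ holds the rules
known to apply and $M$ those that may still apply.
The generating rules of an answer set form a fixed point $R$ of an antitone
map $\gamma$ on sets of rules.
Choices guided by $R$ stop only when one end of the interval has reached $R$.
Propagation then moves the other end to $R$, because of two inclusions
involving $\gamma$ (Lemma~\ref{lem:ends}).
All reasoning about recursive support is reduced to one observation, namely,
that the first rule of a derivation missing from a set is supported by that
set (Lemma~\ref{lem:first}).

The proof covers all seven theorems and five of the six variants, for
arbitrary finite normal programs, and uses no result of~\cite{KLS}.
Two corrections are needed.
First, the remaining variant VI$^-$ is false (Proposition~\ref{prop:minus}).
Second, the propagation operator of VI and its variants has two definitions
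in~\cite{KLS}, and they are not equivalent.
We use the iterative one, since the other can be undefined already on the
uncolored graph (Example~\ref{ex:loop}).

Section~\ref{sec:def} fixes notation, and Section~\ref{sec:graphs} translates
colorings into intervals.
Section~\ref{sec:static} recognizes answer sets among total colorings.
The main theorem is stated in Section~\ref{sec:op}, and Section~\ref{sec:wfs}
adds the links to Fitting's and well-founded semantics.
Sections~\ref{sec:disc} and~\ref{sec:concl} review related work and conclude.
All proofs are in Appendix~\ref{sec:proofs}.

\section{Definitions and notation}\label{sec:def}

Throughout, $\Pi$ is a \emph{logic program}, that is, a finite set of rules
\[
p_0\leftarrow p_1,\dots,p_m,\naf p_{m+1},\dots,\naf p_n
\qquad (0\le m\le n)
\]
over a set $\Atm$ of atoms.
For such a rule $r$, write $\head(r)=p_0$, $\body^+(r)=\{p_1,\dots,p_m\}$, and
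$\body^-(r)=\{p_{m+1},\dots,p_n\}$.
The set of heads of the rules in $A\subseteq\Pi$ is $\head(A)$.
For $X\subseteq\Atm$, the \emph{reduct} of $A$ is
\[
A^X=\{\head(r)\leftarrow\body^+(r)\mid r\in A,\ \body^-(r)\cap X=\emptyset\}.
\]
In particular, $A^\emptyset$ is $A$ with all negative literals erased.
A set of atoms is \emph{closed} under a program without negation if it contains
the head of each rule whose body it contains; $\Cn$ gives the least closed set.
An \emph{answer set} of $\Pi$ is a set $X$ with $X=\Cn(\Pi^X)$~\cite{GL}.
Its \emph{generating rules} are
\[
R_\Pi(X)=\{r\in\Pi\mid \body^+(r)\subseteq X,\ \body^-(r)\cap X=\emptyset\}.
\]

For $A,A'\subseteq\Pi$, we use the abbreviations
\begin{align*}
s(A)&=\{r\in\Pi\mid \body^+(r)\subseteq\head(A)\},\\
u(A)&=\{r\in\Pi\mid \body^-(r)\cap\head(A)=\emptyset\},\\
F(A,A')&=s(A)\cap u(A').
\end{align*}
Thus $F$ is monotone in its first argument and antitone in its second, and
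$F(A,A)=R_\Pi(\head(A))$.

\section{Graphs, colorings, and intervals}\label{sec:graphs}

The \emph{rule dependency graph} $\Gamma$ of $\Pi$ has vertex set $\Pi$.
It has a $0$-edge $(r',r)$ if $\head(r')\in\body^+(r)$ and a $1$-edge $(r',r)$
if $\head(r')\in\body^-(r)$.
A (partial) \emph{coloring} is a pair $C=(C_\oplus,C_\ominus)$ of disjoint sets
of rules.
We write it as the interval
\[
[L,M],\qquad\text{where } L=C_\oplus\ \subseteq\ M=\Pi\setminus C_\ominus .
\]
The uncolored rules are those of $M\setminus L$.
So the empty coloring is $\bot=[\emptyset,\Pi]$, and the \emph{total} colorings
are those of the form $[R,R]$.
Extension of colorings is shrinking of intervals:
$[L,M]\sqsubseteq[L',M']$ means $L\subseteq L'$ and $M'\subseteq M$.
A total coloring $[R,R]$ is \emph{admissible} if $R=R_\Pi(X)$ for some answer
set $X$.

In~\cite{KLS}, a rule is \emph{supported} if each of its positive body atoms
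heads a rule of $C_\oplus$, and \emph{unsupported} if one of them heads no rule
outside $C_\ominus$.
It is \emph{blocked} if some $1$-predecessor lies in $C_\oplus$, and
\emph{unblocked} if all of them lie in $C_\ominus$.
In our notation, these four sets of rules are, respectively,
\begin{equation}\label{eq:four}
s(L),\qquad \Pi\setminus s(M),\qquad \Pi\setminus u(L),\qquad u(M).
\end{equation}

A \emph{support graph} is an acyclic subgraph $(G,E)$ of $\Gamma$, made of
$0$-edges, in which each positive body atom of each $r\in G$ heads an
$E$-predecessor of $r$.
It is a support graph \emph{of the coloring} $[L,M]$ if
$L\subseteq G\subseteq M$.
Only its vertex set will matter.

\begin{definition}
A set $G\subseteq\Pi$ is \emph{grounded} if it has an enumeration
$r_1,\dots,r_k$ with $r_i\in s(\{r_1,\dots,r_{i-1}\})$ for all $i$.
\end{definition}

The grounded sets are exactly the vertex sets of support graphs: sort a support
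graph topologically, or, conversely, take the $0$-edges that point forward in
the enumeration.
Note that a grounded set $G$ satisfies $G\subseteq s(G)$ and stays grounded
when rules from $s(G)$ are added.

\begin{lemma}[First missing rule]\label{lem:first}
Let $G,A\subseteq\Pi$.
If $G$ is grounded and $G\cap s(A)\subseteq A$, then $G\subseteq A$.
\end{lemma}

\begin{lemma}\label{lem:g}
Every $M\subseteq\Pi$ has a largest grounded subset $g(M)$.
It is obtained from any grounded $K\subseteq M$ by adding rules of $M\cap s(K)$
to $K$ as long as possible.
Moreover,
\[
g(M)=M\cap s(g(M))\qquad\text{and}\qquad \head(g(M))=\Cn(M^\emptyset).
\]
\end{lemma}

Hence $[L,M]$ has a support graph iff $L\subseteq g(M)$, and then its maximal
support graphs have vertex set $g(M)$.

\section{Deciding admissibility}\label{sec:static}

Define $\gamma(A)=g(u(A))$ for $A\subseteq\Pi$.
This map is antitone, because $g$ is monotone.
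Lemma~\ref{lem:g} with $M=u(A)$ gives
\begin{equation}\label{eq:gamma}
\gamma(A)=F(\gamma(A),A)
\qquad\text{and}\qquad
\head(\gamma(A))=\Cn(\Pi^{\head(A)}).
\end{equation}

\begin{theorem}[Static characterization]\label{thm:static}
For $R\subseteq\Pi$, the following are equivalent.
\begin{enumerate}
\item $[R,R]$ is admissible;
\item $R=\gamma(R)$;
\item $R$ is grounded and $R=F(R,R)$.
\end{enumerate}
\end{theorem}

\begin{example}\label{ex:run}
Let $\Pi_1$ consist of the rules
\[
r_1:\ a\leftarrow\naf b,\qquad
r_2:\ c\leftarrow a,\qquad
r_3:\ b\leftarrow a,\naf c .
\]
The set $R=\{r_1,r_2\}$ is grounded and $u(R)=R$.
So $\gamma(R)=R$, and $[R,R]$ is admissible.
It represents the answer set $\{a,c\}$.
\end{example}

\section{Operational characterizations}\label{sec:op}

\subsection{Deterministic operators}

There are four deterministic operators in~\cite{KLS}.
Operator $\cP$ gives color $\oplus$ to the rules that are supported and
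unblocked, and $\ominus$ to those that are unsupported or blocked.
The other three only assign $\ominus$:
$\cU$ to the rules outside a maximal support graph,
$\cV$ to the rules not reached by forward chaining from $L$ within $M$,
and $\cN$ to all uncolored rules.
By~\eqref{eq:four} and Lemma~\ref{lem:g}, they take the following form.

\begin{definition}
For a coloring $[L,M]$, let $K$ be the least superset of $L$ with
$M\cap s(K)\subseteq K$, and put
\begin{align*}
\cP[L,M]&=[\,L\cup F(L,M),\ M\cap F(M,L)\,], & \cU[L,M]&=[L,g(M)],\\
\cV[L,M]&=[L,K], & \cN[L,M]&=[L,L].
\end{align*}
The result is undefined if its lower end is not contained in its upper end.
\end{definition}

Each operator extends its argument.
A coloring is \emph{closed} under an operator if it is a fixed point of it.
Thus $[L,M]$ is closed under $\cP$ iff $F(L,M)\subseteq L$ and
$M\subseteq F(M,L)$, and under $\cU$ iff $M$ is grounded.
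In particular, Condition~3 of Theorem~\ref{thm:static} says that $[R,R]$ is
closed under $\cU$ and $\cP$.

\begin{lemma}\label{lem:below}
Let $\cO\in\{\cP,\cU\}$, and let $D\sqsubseteq D'$ be colorings.
If $D'$ is closed under $\cO$, then $\cO(D)$ is defined and
$\cO(D)\sqsubseteq D'$.
\end{lemma}

Write $\cP^*(D)$ for the least extension of $D$ closed under $\cP$, and
$(\cP\cU)^*(D)$ for the least one closed under both $\cP$ and $\cU$.
Both are computed by iterating the operators until nothing changes.
Indeed, as $\Pi$ is finite, the iteration either fails or ends in a closed
extension of $D$.
If $D$ has any closed extension $D'$, then by Lemma~\ref{lem:below} the
iteration does not fail and stays below $D'$.

We define $(\cP\cV)^*(D)$ as the result of applying $\cP$ and $\cV$ alternately
until nothing changes, as in~\cite[Appendix~B]{KLS}.
The description as a least closed extension, also given in~\cite{KLS}, cannot
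be used here.

\begin{example}\label{ex:loop}
For $\Pi=\{p\leftarrow p\}$, both total colorings are closed under $\cP$ and
$\cV$, while $\bot$ is not closed under $\cV$.
So $\bot$ has no least closed extension.
Iteration yields the admissible coloring $[\emptyset,\emptyset]$.
\end{example}

The next lemma shows how each end of a propagated interval bounds the other.

\begin{lemma}\label{lem:ends}
If $[L,M]$ is closed under $\cP$, then $\gamma(M)\subseteq L$ and
$g(M)\subseteq\gamma(L)$.
\end{lemma}

\subsection{Choices and coloring sequences}

\begin{definition}
Applied to $[L,M]$, the choice operator $\cC^\oplus$ adds some rule of
$M\setminus L$ to $L$, and $\cC^\ominus$ removes some such rule from $M$.
The operators $\cD^\oplus$ and $\cD^\ominus$ do the same, but the rule must
belong to $s(L)$.
We write $\cC^\circ$ and $\cD^\circ$ when either color may be used at each step.
\end{definition}

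A \emph{strategy} consists of a propagation operator, a choice operator, a
final operator, and a check.
Table~\ref{tab} lists twelve strategies under their names in~\cite{KLS}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|llll}
Strategy & Propagation & Choice & Final & Check\\ \hline
I & -- & $\cC^\circ$ & -- & $\cP,\ \cU$\\
II, II$^+$, II$^-$ & $(\cP\cU)^*$ & $\cC^\circ,\ \cC^\oplus,\ \cC^\ominus$ & -- & --\\
III$^+$ & -- & $\cC^\oplus$ & $\cP^*$, then $\cU$ & --\\
III$^-$ & -- & $\cC^\ominus$ & $\cP^*$ & --\\
IV, IV$^+$ & -- & $\cD^\circ,\ \cD^\oplus$ & $\cN$ & $\cP$\\
V, V$^+$ & $\cP^*$ & $\cD^\circ,\ \cD^\oplus$ & $\cN$ & $\cP$\\
VI, VI$^+$ & $(\cP\cV)^*$ & $\cD^\circ,\ \cD^\oplus$ & -- & --
\end{tabular}
\caption{The strategies. Within a row, names and choice operators correspond in
order. A dash stands for the identity or for no check.
Strategy V is that of \texttt{noMoRe}.}
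\label{tab}
\end{table}

\begin{definition}
A \emph{coloring sequence} of a strategy is a sequence $D^0,\dots,D^k$ of
colorings, $k\ge0$, where $D^0$ arises from $\bot$ by propagation and $D^{i+1}$
arises from $D^i$ by one choice followed by propagation.
It \emph{yields} $C$ if the final operator maps $D^k$ to $C$ and $C$ is closed
under the operators listed in the check.
\end{definition}

A choice \emph{agrees} with a total coloring $C$ if it gives the chosen rule the
color that this rule has in $C$.

\begin{theorem}[Operational characterizations]\label{thm:main}
Let $\Pi$ be a finite normal logic program, let $C$ be a total coloring of its
rule dependency graph, and fix any strategy of Table~\ref{tab}.

Then $C$ is admissible iff some coloring sequence of the strategy yields $C$.

Moreover, if $C$ is admissible, such a sequence is obtained by making choices
that agree with $C$, in any order, for as long as the strategy offers one.
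\end{theorem}

For instance, apply VI$^+$ to $\Pi_1$ from Example~\ref{ex:run}.
Propagation leaves $\bot$ unchanged, and the only supported rule is $r_1$.
Once it is colored $\oplus$, propagation colors $r_2$ with $\oplus$ and then
$r_3$ with $\ominus$.

\subsection{Support-driven unicoloring with $\ominus$}

The thirteenth strategy of~\cite{KLS}, VI$^-$, is VI with choice operator
$\cD^\ominus$.
Its sequences are sequences of VI, so the total colorings they yield are
admissible.
The converse, claimed in~\cite[Section~5]{KLS}, fails.

\begin{proposition}\label{prop:minus}
No coloring sequence of strategy VI$^-$ yields the admissible coloring of\/
$\Pi_1$ given in Example~\ref{ex:run}.
\end{proposition}

The reason is an asymmetry between the colors.
A missing generating rule can always be found among the supported rules, by
Lemma~\ref{lem:first}.
A rule that has to be rejected may become supported only after some other rule
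has been accepted.

\section{Fitting's and well-founded semantics}\label{sec:wfs}

A $3$-valued interpretation is a pair $(X,Y)$ of disjoint sets of true and false
atoms; such pairs are ordered by componentwise inclusion.
Colorings and interpretations are related by the monotone maps
\begin{align*}
h[L,M]&=(\head(L),\ \Atm\setminus\head(M)),\\
f(X,Y)&=[\,\{r\in\Pi\mid\body^+(r)\subseteq X,\ \body^-(r)\subseteq Y\},\\
      &\qquad\{r\in\Pi\mid\body^+(r)\cap Y=\emptyset,\ \body^-(r)\cap X=\emptyset\}\,].
\end{align*}
Fitting's operator~\cite{Fitting} is $\Phi=h\circ f$.
As in~\cite{KLS}, we take the \emph{well-founded model} in its alternating
fixpoint form~\cite{VG}.
It is $(W,\Atm\setminus C_\Pi(W))$, where $C_\Pi(X)=\Cn(\Pi^X)$ and $W$ is the
least fixed point of $C_\Pi^2$.
The following two results of~\cite[Section~6]{KLS} are not needed for
Theorem~\ref{thm:main}, but now take only a few lines.

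\begin{theorem}\label{thm:wfs}
Let $\Pi$ be a finite normal logic program.
\begin{enumerate}
\item $\cP^*(\bot)$ exists, and $h$ maps it to the least fixed point of $\Phi$.
\item $(\cP\cU)^*(\bot)$ exists, and $h$ maps it to the well-founded model of\/ $\Pi$.
\end{enumerate}
\end{theorem}

\section{Discussion and related work}\label{sec:disc}

The framework, the operators, and the characterizations are due to Konczak,
Linke, and Schaub~\cite{KLS}, who build on Linke~\cite{Linke}.
Their proofs already steer the choices by the answer set to be reached, and
they already use grounded enumerations of generating rules.
The equivalence of Conditions~1 and~3 in Theorem~\ref{thm:static} is their first
static characterization; a closely related formulation appears
in~\cite[Theorem~1]{ASPeRiX}.

Our tools are also classical.
Grounded sets are the rule-level form of Fages' well-supportedness~\cite{Fages},
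and Lemma~\ref{lem:first} is the external support argument familiar from loop
formulas~\cite{LinZhao}.
Treating partial information as an interval, with a two-argument operator such
as $F$, comes from approximation fixpoint theory~\cite{DMT}.
The map $\gamma$ is the Gelfond--Lifschitz operator moved from atoms to rules,
and its use in Section~\ref{sec:wfs} follows Van Gelder~\cite{VG}.

What we add is the way these tools are combined, which removes three layers of
the original proof.
First, that proof builds the edge set of a support graph by induction on
several occasions.
Here, edges disappear once grounded sets are introduced.
Second, existence, monotonicity, and preservation of answer sets are
established there for each operator and for each closure.
Since an admissible coloring is itself closed, Lemma~\ref{lem:below} supplies
all that is needed of these properties.
Third, the separate arguments that the various sequences end in the intended
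total coloring are replaced by Lemma~\ref{lem:ends}.

Several later works give operational accounts of answer sets.
They include the computations of Liu et al.~\cite{LPST}, the rule-based forward
chaining of ASPeRiX~\cite{ASPeRiX}, the tableau calculi of Gebser and
Schaub~\cite{GS}, and Lierler's transition systems~\cite{Lierler}.
Closest in brevity is the correctness proof for decision--propagation by Eiter,
Inoue, and Moriyama~\cite{EIM}.
Their method decides atoms to be false and propagates truth only, and so
resembles strategies II$^-$ and III$^-$.
It has no counterpart of $\cU$, $\cV$, or support-driven choice.
All of these works use states and operators different from those of
Table~\ref{tab}.
We know of no earlier proof of these characterizations apart from the original
one, and of no earlier report that VI$^-$ fails.

\section{Conclusion}\label{sec:concl}

For finite normal programs, twelve coloring strategies are correct for a common
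reason.
Choices that agree with an admissible coloring bring one end of an interval to
the set of generating rules, and the deterministic operators, or the remaining
choices, bring the other end there too.
Strategy VI$^-$ is incomplete, because its choices need not get either end
there.
We have not revisited the results of~\cite{KLS} on invariants, on the number and
length of sequences, or on the complexity of the operators.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Section~\ref{sec:graphs}}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
Otherwise, take the first rule outside $A$ in a grounded enumeration of $G$.
All earlier rules are in $A$, so this rule is in $G\cap s(A)\subseteq A$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:g}]
Start from a grounded subset of $M$, for instance $\emptyset$, and let $K$ be
the set at which the additions stop.
Then $K$ is grounded and $K=M\cap s(K)$.
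By Lemma~\ref{lem:first}, $K$ contains every grounded subset of $M$, so
$K=g(M)$.

Since $M\cap s(K)\subseteq K$, the set $\head(K)$ is closed under $M^\emptyset$.
If $X$ is any closed set, then $A=\{r\in\Pi\mid\head(r)\in X\}$ satisfies
$M\cap s(A)\subseteq A$.
Lemma~\ref{lem:first} gives $K\subseteq A$, that is, $\head(K)\subseteq X$.
\end{proof}

\subsection{Section~\ref{sec:static}}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
``$2\Rightarrow3$'' is the first equation of~\eqref{eq:gamma}.

``$3\Rightarrow2$'':
$R$ is a grounded subset of $u(R)$ that already contains $u(R)\cap s(R)$.
So $R=g(u(R))$ by Lemma~\ref{lem:g}.

``$2\Rightarrow1$'':
Put $X=\head(R)$.
By~\eqref{eq:gamma}, $X=\Cn(\Pi^X)$ and $R=F(R,R)=R_\Pi(X)$.

``$1\Rightarrow2$'':
Let $R=R_\Pi(X)$ for an answer set $X$.
Put $M=\{r\in\Pi\mid\body^-(r)\cap X=\emptyset\}$ and $G=g(M)$.
Then $\head(G)=\Cn(M^\emptyset)=\Cn(\Pi^X)=X$.
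Hence $M=u(G)$ and $G=\gamma(G)$, and~\eqref{eq:gamma} gives
$G=F(G,G)=R_\Pi(X)=R$.
\end{proof}

\subsection{Section~\ref{sec:op}}

\begin{proof}[Proof of Lemma~\ref{lem:below}]
Let $D=[L,M]$ and $D'=[L',M']$, so that $L\subseteq L'\subseteq M'\subseteq M$.
If $D'$ is closed under $\cP$, then
\[
F(L,M)\subseteq F(L',M')\subseteq L'
\qquad\text{and}\qquad
M'\subseteq F(M',L')\subseteq F(M,L).
\]
If $D'$ is closed under $\cU$, then $M'$ is grounded, so $M'\subseteq g(M)$.
In both cases the lower end of $\cO(D)$ is contained in $L'$ and its upper end
contains $M'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ends}]
We have $\gamma(M)\cap s(L)\subseteq F(L,M)\subseteq L$, so
$\gamma(M)\subseteq L$ by Lemma~\ref{lem:first}.
Also $M\subseteq F(M,L)\subseteq u(L)$, so $g(M)\subseteq\gamma(L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C=[R,R]$.
Below, II, IV, V, and VI include their variants in Table~\ref{tab}.

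In III$^-$, IV, V, and VI, the lower end $L$ is grounded at all times.
Indeed, it starts empty and grows only through $\cP$ and $\cD^\oplus$, which add
rules from $s(L)$.
By Lemma~\ref{lem:g}, $\cV$ and $\cU$ coincide on colorings with grounded lower
end.
We may therefore replace $\cV$ by $\cU$ throughout VI.

\medskip\noindent``$\Leftarrow$'':
Suppose that a sequence yields $C$.
We verify Condition~3 of Theorem~\ref{thm:static}.
The set $R$ is grounded: in I, II, and III$^+$ because $C$ is a value of $\cU$,
and in the other strategies by the preceding paragraph.
Except in III$^+$, the coloring $C$ is closed under $\cP$, either by the check
or as the result of a closure, and so $R=F(R,R)$.

In III$^+$, we have $C=\cU[R,M]$, where $[R,M]$ is closed under $\cP$ and
$g(M)=R$.
Then $R\subseteq M\subseteq u(R)$ and $R\subseteq s(R)$, so $R\subseteq F(R,R)$.
Conversely, $M$ arose from $\Pi$ by intersection with sets $F(M',L')$ where
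$L'\subseteq R\subseteq M'$, and each of these contains $F(R,R)$.
Hence $F(R,R)\subseteq M\cap s(R)=R$ by Lemma~\ref{lem:g}.

\medskip\noindent``$\Rightarrow$'':
Suppose that $C$ is admissible.
By Theorem~\ref{thm:static}, $R=\gamma(R)$, and $C$ is closed under $\cP$ and
$\cU$; in particular, it passes every check.
Make choices that agree with $C$, in any order, for as long as possible.
By Lemma~\ref{lem:below}, all propagations are defined and all colorings stay
below $C$.
Each choice colors a new rule, so the process stops at some $[L,M]$ with
$L\subseteq R\subseteq M$.
As no agreeing choice is left, the following holds.
\begin{itemize}
\item If the strategy offers $\cC^\oplus$ or $\cD^\oplus$, then
$R\cap s(L)\subseteq L$, so $L=R$ by Lemma~\ref{lem:first}.
\item If the strategy offers $\cC^\ominus$, then $M=R$.
\end{itemize}
In I, both items apply and we have reached $C$.
In IV and V, the first item applies and $\cN[R,M]=C$.

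In III$^+$ and III$^-$, replace $[L,M]$ by $\cP^*[L,M]$.
This is defined and below $C$, so an end that equals $R$ does not move.
Now, in all remaining strategies, $[L,M]$ is closed under $\cP$ and
Lemma~\ref{lem:ends} applies.
In II$^-$ and III$^-$, we have $M=R$, so
\[
R=\gamma(R)\subseteq L\subseteq R,
\]
and we have reached $C$.
In the others, we have $L=R$, so
\[
R\subseteq g(M)\subseteq\gamma(R)=R,
\]
that is, $\cU[L,M]=C$.
This is the last step of III$^+$, while in II and VI the coloring $[L,M]$ is
already closed under $\cU$ and thus equals $C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minus}]
The set $\Pi_1$ is grounded, $F(\Pi_1,\emptyset)=\Pi_1$, and
$F(\emptyset,\Pi_1)=\{r_1\}\cap\{r_2\}=\emptyset$.
So $\bot$ is closed under $\cP$ and $\cV$, and every sequence starts with
$D^0=\bot$, which is not total.
Since $s(\emptyset)=\{r_1\}$, the first choice must color $r_1$ with $\ominus$.
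Colors are never revised, but $r_1$ has color $\oplus$ in the admissible
coloring.
\end{proof}

\subsection{Section~\ref{sec:wfs}}

\begin{proof}[Proof of Theorem~\ref{thm:wfs}]
1.
We have $f(h[L,M])=[F(L,M),F(M,L)]$.
The colorings $D^i=(f\circ h)^i(\bot)$ increase with $i$ by monotonicity, so
$D^{i+1}=\cP(D^i)$, and their limit is $\cP^*(\bot)$.
Applying $\Phi^i$ to
$(\emptyset,\emptyset)\subseteq h(\bot)\subseteq\Phi(\emptyset,\emptyset)$
gives
$\Phi^i(\emptyset,\emptyset)\subseteq h(D^i)\subseteq\Phi^{i+1}(\emptyset,\emptyset)$.
The claim follows in the limit.

2.
Let $L_0$ be the least fixed point of $\gamma^2$, and let $M_0=\gamma(L_0)$.
Then $L_0=\gamma(M_0)$, and $L_0\subseteq M_0$ because $M_0$ is also fixed by
$\gamma^2$.
By~\eqref{eq:gamma}, $\head\circ\gamma=C_\Pi\circ\head$.
Iterating from $\emptyset$ gives $\head(L_0)=W$ and $\head(M_0)=C_\Pi(W)$, so
$h[L_0,M_0]$ is the well-founded model.

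Again by~\eqref{eq:gamma}, $F(L_0,M_0)=L_0$ and $F(M_0,L_0)=M_0$.
As $M_0$ is grounded, $[L_0,M_0]$ is closed under $\cP$ and $\cU$.
For any $[L,M]$ closed under both, Lemma~\ref{lem:ends} gives
$M\subseteq\gamma(L)$ and $\gamma^2(L)\subseteq\gamma(M)\subseteq L$.
Hence $L_0\subseteq L$ and $M\subseteq\gamma(L)\subseteq M_0$.
Thus $[L_0,M_0]=(\cP\cU)^*(\bot)$.
\end{proof}

\end{document}
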